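# Ensemble Robustness and Generalization: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Zahavy et al. (2016) bounds the generalization error of a $(K,\bar\epsilon(n))$ ensemble robust algorithm by a quantity in which the number of cells $K$ does not appear. Read literally, that theorem is false: an algorithm that memorizes its training set violates it with probability one. We give a short, elementary proof that the inequality holds, with its original constants, whenever its right-hand side is at least $M\sqrt{(K-1)/n}$. Here $M$ bounds the loss and $n$ is the sample size. We also show that this threshold is necessary up to an absolute constant.

## 1 Introduction

A randomized learning algorithm may return a fragile hypothesis on some runs and still be robust on average. Zahavy et al. (2016) called this property *ensemble robustness*. Their Theorem 1 asserts that, for a $(K,\bar\epsilon(n))$ ensemble robust algorithm with losses in $[0,M]$, the output $h$ satisfies

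$$
|\mathcal L(h)-\ell_{\rm emp}(h)|\le B,\qquad B:=\sqrt{\frac{nM\bar\epsilon(n)+2M^2}{\delta n}}, \tag{1}
$$

with probability at least $1-\delta$. They remark that the dependence on $K$ is hidden in $\bar\epsilon(n)$. Their definition, however, allows $\bar\epsilon(n)=0$ with $K$ arbitrarily large.

**Without a condition on $K$, the assertion is false**, so it cannot be proved in its printed generality. Section 4 gives a counterexample and locates the error in the original argument.

We prove instead that (1) holds whenever $B\ge M\sqrt{(K-1)/n}$. In particular, it holds for all $\delta$ once $\bar\epsilon(n)\ge MK/n$, which gives the authors' remark a precise meaning. Conversely, for $\delta\le 1/2$, it fails for some algorithm whenever $B$ is at most one eighth of both this threshold and the trivial bound $M$.

The proof matches the probability mass that the sample and the population share in each cell, applies Markov's inequality once, and completes a square. Its only other ingredients are a second moment and a variance, both of which we compute.

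## 2 Related Works

Xu and Mannor (2012) introduced algorithmic robustness. We follow them in separating the error within cells from the error in the cell frequencies. Kawaguchi et al. (2022) made the second term data-dependent, and Than et al. (2024) localized the first. We know of no earlier correction of (1).

The closest valid argument we know is Lemma 1 of Zahavy et al. (2016), which adapts the proof of Xu and Mannor and rests on the Bretagnolle–Huber–Carol inequality. Followed by Markov's inequality and a union bound, it gives the bound

$$
\frac{2\bar\epsilon(n)}{\delta}+M\sqrt{\frac{2K\ln2+2\ln(2/\delta)}{n}}.
$$

This has a different form from (1), and can be smaller for some parameters. Our argument reaches (1) directly, with no exponential inequality and no union bound.

The individual tools are standard. Matching common mass is the idea behind maximal coupling. The $\ell_1$ error of an empirical distribution is studied by Berend and Kontorovich (2013), among others. Its variance bound is an instance of the bounded differences inequality for variances (Boucheron et al., 2013, Chapter 3; see also Devroye, 1987). Qian et al. (2020) refuted a dimension-free multinomial inequality by showing that, under the uniform distribution, this error concentrates asymptotically around a large mean. Our lower bound follows the same plan at finite $n$, using the classical fourth moment method.

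## 3 Preliminaries

**Problem setup.** The training set $\mathbf s=(s_1,\dots,s_n)$ consists of independent draws from a distribution $\mu$ on $\mathcal Z$. For a hypothesis $h\in\mathcal H$ and a loss $\ell:\mathcal H\times\mathcal Z\to[0,M]$, write

$$
\mathcal L(h)=\mathbb E_{z\sim\mu}\,\ell(h,z),\qquad \ell_{\rm emp}(h)=\frac1n\sum_{i=1}^n\ell(h,s_i).
$$

As usual, all sets and functions that occur are assumed measurable.

**Randomized algorithms.** An algorithm $\mathcal A$ draws $h$ from a distribution that depends on $\mathbf s$. The symbols $\mathbb E_{\mathcal A}$ and $\mathbb P_{\mathcal A}$ refer to this draw with $\mathbf s$ fixed. The symbols $\mathbb E$ and $\mathbb P$ refer to the joint draw of $\mathbf s$ and $h$.

**Cell frequencies.** For a fixed partition $C_1,\dots,C_K$ of $\mathcal Z$, put

$$
p_k=\mu(C_k),\qquad q_k=\frac{|\{i:s_i\in C_k\}|}{n},\qquad D=\sum_{k=1}^K|p_k-q_k|.
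$$

Since $2\min(x,y)=x+y-|x-y|$, we have $\sum_k\min(p_k,q_k)=1-D/2$.

## 4 Ensemble Robustness

We use the original definition.

**Definition 1** (Zahavy et al., 2016). An algorithm $\mathcal A$ is $(K,\bar\epsilon(n))$ *ensemble robust* if there is a partition $C_1,\dots,C_K$ of $\mathcal Z$ such that, for every $\mathbf s\in\mathcal Z^n$ and all $i,k$ with $s_i\in C_k$,

$$
\mathbb E_{\mathcal A}\sup_{z\in C_k}|\ell(h,s_i)-\ell(h,z)|\le\bar\epsilon(n).
$$

The corrected theorem requires no further hypothesis. Both theorems of this section are proved in the supplementary material below.

**Theorem 1.** *Let $\mathcal A$ be $(K,\bar\epsilon(n))$ ensemble robust and let $\delta>0$. With probability at least $1-\delta$ over $\mathbf s$ and $h$,*

$$
|\mathcal L(h)-\ell_{\rm emp}(h)|\le\max\left\{\sqrt{\frac{nM\bar\epsilon(n)+M^2}{\delta n}},\ \ M\sqrt{\frac{K-1}{n}}\right\}.
$$

The first entry of the maximum is smaller than $B$. Comparing the second entry with $B$ therefore recovers the original inequality.

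**Corollary 1.** *Let $\mathcal A$ be $(K,\bar\epsilon(n))$ ensemble robust and let $0<\delta<1$. Then (1) holds with probability at least $1-\delta$ provided $B\ge M\sqrt{(K-1)/n}$, that is, provided*

$$
\delta(K-1)\le 2+n\bar\epsilon(n)/M.
$$

*For every $K$, it holds with $\max\{\bar\epsilon(n),MK/n\}$ in place of $\bar\epsilon(n)$.*

Some condition of this kind is unavoidable.

**Example 1** (Memorization). Let $\mu$ be uniform on $\mathcal Z=[0,1)$, and let the cells be $K$ intervals of equal length. A hypothesis $h$ is a union of cells, with loss $\ell(h,z)=M\,\mathbf 1\{z\notin h\}$. The algorithm returns the union of the cells with $q_k>1/K$. The loss is constant on each cell, so the algorithm is $(K,0)$ ensemble robust.

Take $n\ge17$ and $K=2n$. Then $h$ is the union of the occupied cells, of which there are at most $n$. Thus $\ell_{\rm emp}(h)=0$ and $\mathcal L(h)\ge M/2$ for every training set. With $\bar\epsilon(n)=0$ and $\delta=1/2$, however, $B=2M/\sqrt n<M/2$. So (1) fails with probability one.

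The error in Zahavy et al. (2016) concerns the dependence between $h$ and $\mathbf s$. The proof of their Lemma 2 holds $h$ fixed while averaging over an i.i.d. sample. The proof of their Theorem 1 applies that calculation conditionally on the learned hypothesis. Given the learned hypothesis, the sample is in general no longer i.i.d. from $\mu$.

The same algorithm shows that the threshold in Corollary 1 has the right order.

**Theorem 2.** *Let $n\ge1$, $K\ge2$, $\bar\epsilon(n)\ge0$ and $0<\delta\le1/2$ satisfy*

$$
B\le\frac M8\min\left\{1,\sqrt{\frac{K-1}{n}}\right\}.
$$

*Then the algorithm of Example 1 with $K$ cells is $(K,\bar\epsilon(n))$ ensemble robust and violates (1) with probability at least $3/4$.*

## 5 Conclusions

Ensemble robustness gives the guarantee proposed by Zahavy et al. down to accuracy $M\sqrt{(K-1)/n}$, by a short argument. When $K\le n$, accuracy of a smaller order cannot be guaranteed, even for a perfectly robust deterministic algorithm. A small value of $\bar\epsilon(n)$ should therefore be read together with the size of the partition that achieves it.

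## References

- D. Berend and A. Kontorovich. A sharp estimate of the binomial mean absolute deviation with applications. *Statistics & Probability Letters* 83, 2013.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- L. Devroye. An application of the Efron–Stein inequality in density estimation. *Annals of Statistics* 15(3):1317–1320, 1987.
- K. Kawaguchi, Z. Deng, K. Luh and J. Huang. Robustness implies generalization via data-dependent generalization bounds. ICML, 2022. arXiv:2206.13497.
- J. Qian, R. Fruit, M. Pirotta and A. Lazaric. Concentration inequalities for multinoulli random variables. arXiv:2001.11595, 2020.
- K. Than, D. Phan and G. Vu. Gentle local robustness implies generalization. arXiv:2412.06381, 2024.
- H. Xu and S. Mannor. Robustness and generalization. *Machine Learning* 86:391–423, 2012.
- T. Zahavy, B. Kang, A. Sivak, J. Feng, H. Xu and S. Mannor. Ensemble robustness and generalization of stochastic deep learning algorithms. arXiv:1602.02389, 2016.

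# Supplementary material

## 6 Technical Lemma

**Lemma 1.** $\mathbb E D^2\le (K-1)/n$ *and* $\operatorname{var}D\le1/n$.

*Proof.* Cells with $p_k=0$ are almost surely empty. By Cauchy–Schwarz and the formula for the binomial variance,

$$
\mathbb E D^2\le\sum_{k:\,p_k>0}\frac{\mathbb E(q_k-p_k)^2}{p_k}=\sum_{k:\,p_k>0}\frac{1-p_k}{n}\le\frac{K-1}{n}.
$$

Changing one sample changes $D$ by at most $2/n$. Hence, given $s_1,\dots,s_{i-1}$, the increment $\mathbb E[D\mid s_1,\dots,s_i]-\mathbb E[D\mid s_1,\dots,s_{i-1}]$ has mean zero and lies in an interval of length $2/n$. Its variance is therefore at most $1/n^2$. The $n$ increments are orthogonal and sum to $D-\mathbb ED$. ∎

## 7 Proof of Theorem 1

Rescale the loss so that $M=1$, and write $\epsilon$ for the rescaled robustness parameter $\bar\epsilon(n)/M$. Let $G=|\mathcal L(h)-\ell_{\rm emp}(h)|$, and let $t$ be the maximum in the theorem. Since $G\le1$, we may assume $t<1$.

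**Match the common mass.** Fix $\mathbf s$ and put $\tau=\max(D,t)/2\le1$. Since $\sum_k\min(p_k,q_k)\ge1-\tau$, we can choose weights $0\le w_k\le\min(p_k,q_k)$, depending only on $\mathbf s$, with sum $1-\tau$.

Let $a_k,b_k\in[0,1]$ be the population mean and the sample mean of $\ell(h,\cdot)$ on $C_k$, taken to be $0$ when undefined. Then $\mathcal L(h)=\sum_k p_ka_k$ and $\ell_{\rm emp}(h)=\sum_kq_kb_k$. Both $\sum_k(p_k-w_k)a_k$ and $\sum_k(q_k-w_k)b_k$ lie in $[0,\tau]$, so

$$
G\le\tau+Y,\qquad Y:=\sum_kw_k|a_k-b_k|. \tag{2}
$$

If $w_k>0$, then $|a_k-b_k|$ is at most the average of $\sup_{z\in C_k}|\ell(h,s_i)-\ell(h,z)|$ over the samples $s_i\in C_k$. Definition 1 therefore gives

$$
\mathbb E_{\mathcal A}Y\le(1-\tau)\epsilon. \tag{3}
$$

**Apply Markov's inequality.** Let $\pi=\mathbb P_{\mathcal A}(G>t)$. By (2), we have $(t-\tau)\mathbf 1\{G>t\}\le Y$, whatever the sign of $t-\tau$. By (3), it follows that $(t-\tau)\pi\le(1-\tau)\epsilon$.

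**Complete the square.** Using $4\tau(1-\tau)\le1$ and $2\tau-t=(D-t)_+$, we get

$$
t^2\pi=4\tau(t-\tau)\pi+(2\tau-t)^2\pi\le\epsilon+(D-t)_+^2 .
$$

By Lemma 1, $\mathbb ED\le\sqrt{(K-1)/n}\le t$, so $(D-t)_+\le|D-\mathbb ED|$. Averaging over $\mathbf s$ gives

$$
t^2\,\mathbb P(G>t)\le\epsilon+\operatorname{var}D\le\epsilon+\frac1n\le\delta t^2. \qquad\blacksquare
$$

**Remark.** The first step also repairs Lemma 2 of Zahavy et al., without the variance bound. Inequalities (2) and (3) remain valid for $\tau=D/2$. Since $G\le1$, they give $G^2-\tau^2\le(1+\tau)Y$, and hence $\mathbb E_{\mathcal A}G^2\le\epsilon+D^2/4$. Averaging and restoring the scale,

$$
\mathbb E\,|\mathcal L(h)-\ell_{\rm emp}(h)|^2\le M\bar\epsilon(n)+\frac{(K-1)M^2}{4n}.
$$

By Markov's inequality, (1) always holds with $(K-1)/4$ in place of the constant $2$. In particular, it holds as printed whenever $K\le9$.

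## 8 Proof of Theorem 2

The algorithm is $(K,0)$ ensemble robust, hence also $(K,\bar\epsilon(n))$ ensemble robust. Its generalization error is

$$
\mathcal L(h)-\ell_{\rm emp}(h)=M\sum_k(q_k-p_k)_+=\frac{MD}2.
$$

Put $t=B/M$ and $\rho=\min\{1,\sqrt{(K-1)/n}\}$. The hypotheses give $t\le\rho/8$ and $t^2\ge 2/(\delta n)\ge4/n$. We must show that $\mathbb P(D\le2t)\le1/4$.

The centered binomial variable $X=n(q_1-1/K)$ has variance $v=n(K-1)/K^2$ and fourth moment at most $v+3v^2$. Hölder's inequality, $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$, gives $\mathbb E|X|\ge v/\sqrt{1+3v}$. By symmetry among the cells,

$$
\mathbb ED=\frac Kn\,\mathbb E|X|\ge\left(\frac{K^2}{(K-1)^2}+\frac{3n}{K-1}\right)^{-1/2}\ge\frac{\rho}{\sqrt7}\ge\frac{8t}{\sqrt7}>3t.
$$

Chebyshev's inequality and Lemma 1 now yield

$$
\mathbb P(D\le2t)\le\frac{\operatorname{var}D}{t^2}\le\frac1{nt^2}\le\frac14. \qquad\blacksquare
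$$
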